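# Local Minima Near the Floor of the Backpropagation Error Surface

Claude

*Autonomous unpublished manuscript*

## I Introduction

This paper studies whether the mean squared error surface of a backpropagation network can have non-global local minima with errors arbitrarily close to its infimum, which we call the *floor*. The networks have logistic hidden units, linear output units and unrestricted weights. Inputs are drawn from a positive Lipschitz density on the unit cube. There are three results.

1. If the floor is zero, then for every architecture and every $L_2$ target there is a band of error levels just above the floor that contains no critical point. Gradient flow started in this band drives the error to the floor, even if the weights diverge.
2. For three-layer networks and continuous targets, the same holds at any height of the floor.
3. When the floor is positive, neither hypothesis of the second result can be dropped. Errors of local minima can accumulate at the floor for a three-layer network whose target has one discontinuity, and for a four-layer network with a continuous target.

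The question comes from Hecht-Nielsen [10]. Having reported a local minimum at a high error level, he asked whether local minima stay away from the global ones, which he noted may lie at infinity. Local minima have since proved to be plentiful [1,9]. In a small neighborhood of a finite global minimum they are ruled out by analyticity. But the floor need not be attained [16], and the region of nearly optimal weights is often unbounded. We therefore measure nearness by the error, over all of weight space.

The closest earlier result is that of Kranz, Gallon, Dereich and Jentzen [13]. Using a theorem of D'Acunto [5], they obtain such a band for finite training sets. For an input density, they assume that the error function is itself definable in an o-minimal structure. That assumption holds for globally subanalytic integrands [2,4], but a logistic unit with unbounded weights is not globally subanalytic, and the usual structure containing it is not closed under integration (see [3]). Our third result shows that the assumption can fail for continuous targets. The first two do not use it.

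## II Backpropagation Error Surfaces

Let $A=[0,1]^n$, let $f:A\to\mathbf R^m$ be in $L_2$, and let $\rho$ be a positive Lipschitz density on $A$. Fix a fully connected layered architecture with biases. As in [10], the input counts as a layer, hidden units apply $s(u)=1/(1+e^{-u})$, and output units are linear. Write $B(x,w)$ for the output at weight vector $w\in\mathbf R^Q$, and put

$$F(w)=\int_A|f(x)-B(x,w)|^2\rho(x)\,dx,\qquad F^*=\inf F.$$

The function $F$ is real analytic.

> **Definition:** A number $E$ is a *stalling level* of $F$ if there are $w_k$ with $F(w_k)\to E$ and $(1+|w_k|)|\nabla F(w_k)|\to0$. The surface has a *gap* $\delta>0$ if no stalling level lies in $(F^*,F^*+\delta)$.

Stalling levels are also called generalized critical values. They include the errors of all local minima and saddle points.

**Lemma 1:** *Suppose that the surface has a gap $\delta$ and that $F(w_0)<F^*+\delta$. Then $F\to F^*$ along the flow $\dot w=-\nabla F(w)$ from $w_0$. For each $\eta>0$ there is also a deterministic sequence of learning rates for which the generalized delta rule, started at $w_0$ and updated after each independent example, has $F\to F^*$ with probability at least $1-\eta$.*

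**Proof of Lemma 1:** Along the flow $\int|\nabla F|^2dt\le F(w_0)$, so $|w(t)-w_0|^2\le tF(w_0)$ and the flow exists for all time. If $(1+|w|)|\nabla F|$ were eventually bounded away from zero, we would have $|\nabla F|^2\ge c/(1+t)$, which is not integrable. Hence $\lim F(w(t))$ is a stalling level, and so equals $F^*$.

By Dini's theorem this convergence is uniform on compact subsets of $\{F<F^*+\delta\}$. Over a fixed time interval, the delta rule with a small constant rate stays close to the flow with high probability, uniformly over such a subset. This follows from Kolmogorov's maximal inequality and Gronwall's lemma. We can thus train in stages. Stage $j\ge1$ starts in a known compact set, never raises the error by more than $2^{-j}$, and ends in a known compact subset of $\{F<F^*+2^{-j}\delta\}$, except with probability $2^{-j}\eta$. ∎

We now collect some background. A set or function is *definable* if a first-order formula built from real constants, arithmetic, order and $\exp$ describes it. The network function $B$ is definable. By Wilkie's theorem [18] this structure is o-minimal, and the following facts hold.

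**(O1)** A definable subset of $\mathbf R$ is a finite union of points and intervals. A definable function is $C^1$ off a definable null set, and in one variable it is piecewise monotone. The number of pieces is bounded in a definable family. In particular, $\int|u'|$ is bounded over a uniformly bounded definable family of functions $u$ of one variable [7].

**(O2)** A point can be chosen definably from each nonempty member of a definable family [7].

**(O3)** For a definable set $S$, a sequence $w_k$ and an ultrafilter on the indices, the set of $z$ with $(w_k,z)\in S$ for ultrafilter-most $k$ is definable. This is the Marker–Steinhorn theorem [15].

**(O4)** The domain of a definable function $\psi(z)$ splits into finitely many definable sets with the following property. On each, $\psi(z)$ is a coordinate of a solution $y\in\mathbf R^r$ of a fixed system of $r$ polynomial equations in the coordinates of $z,y$ and their exponentials, and the Jacobian in $y$ is invertible at that solution ([18]; see [12]).

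**(O5)** Adding analytic functions restricted to compact boxes gives the o-minimal structure $\mathbf R_{\rm an,exp}$ [8]. Its definable sets have finitely many components. Its definable $C^1$ functions on $\mathbf R^Q$ have finitely many stalling levels [5].

The letter $C$ denotes constants that may change from line to line.

## III Error Surfaces with Zero Floor

The floor is zero when the target is computed by a smaller network of the same depth, or is a polynomial and the network is large enough [13].

**Theorem 1:** *For every architecture and every $L_2$ target with $F^*=0$, the error surface has a gap.*

The plan is to write $F$ as a definable function times a factor bounded above and below. That factor need not be definable. We show that it varies too little to cancel the descent of the definable part.

**Lemma 2:** *Let $\varphi:\mathbf R^Q\times A\to[0,\infty)$ be definable. There are a constant $C$ and definable maps $g(w)\ge0$, $X(w,z)\in A$ and $J(w,z)\in[1/C,C]$ such that*

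$$\int_A\varphi(w,x)\chi(x)\,dx=g(w)\int_AJ(w,z)\,\chi(X(w,z))\,dz\tag{1}$$

*for every Borel function $\chi\ge0$ and every $w$ for which $\varphi(w,\cdot)$ is integrable.*

The proof is in the Appendix.

**Lemma 3:** *Let $Y(w,z)$ be a bounded definable map on $\mathbf R^Q\times A$. There is a definable pseudometric $d$ on $\mathbf R^Q$ with the following properties.*

*(a) $\int_A|Y(w,z)-Y(w',z)|\,dz\le Cd(w,w')$.*

*(b) Let $w_R:I_R\to\mathbf R^Q$ be a definable family of curves with $I_R\subset\mathbf R$, and let $\epsilon>0$. The set of $t$ at which*

$$\limsup_{\tau\downarrow0}\,d(w_R(t),w_R(t+\tau))/\tau>\epsilon$$

*has measure bounded independently of $R$.*

**Proof of Lemma 3:** By rescaling and summing over coordinates, we may assume that $Y$ takes values in $[0,1]$. Put

$$T_w=\{(z,y):z\in A,\ 0\le y\le Y(w,z)\},\qquad p(w,\zeta)=\operatorname{dist}(\zeta,T_w).$$

Let $d(w,w')$ be the supremum of $|p(w,\zeta)-p(w',\zeta)|$ over $\zeta\in[0,1]^{n+1}$.

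If $r>d(w,w')$, then $T_{w'}\subset T_w+[-r,r]^{n+1}$. Only bounded $r$ need be considered. Thicken $T_w$ one coordinate at a time. By (O1), every intermediate set meets each axis-parallel line in a bounded number of intervals, so each step adds volume at most $Cr$. Thus the symmetric difference of $T_w$ and $T_{w'}$ has volume at most $Cd(w,w')$. This is (a).

For (b), put $p_R(t,\zeta)=p(w_R(t),\zeta)$, which is 1-Lipschitz in $\zeta$. Its one-sided limits in $t$ exist pointwise by (O1), and hence uniformly in $\zeta$. The discontinuities of $t\mapsto p_R(t,\cdot)$ in the supremum norm are therefore countable. They form a definable set, so there are finitely many.

Let $S_R$ be the set of $t$ for which there is an interior point $\zeta$ such that $p_R$ is $C^1$ near $(t,\zeta)$ and $|\partial_tp_R(t,\zeta)|>\epsilon$. Take an interval in $I_R$ that avoids $S_R$ and the discontinuities. For almost every $\zeta$, the function $p_R(\cdot,\zeta)$ is continuous there, with derivative of size at most $\epsilon$ off a finite set. So $w_R$ is $\epsilon$-Lipschitz for $d$ on that interval.

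It remains to bound the measure of $S_R$. Choose a witness $\zeta_R(t)$ definably. At all but finitely many $t\in S_R$, the chain rule gives

$$\epsilon<\Big|\frac d{dt}\,p_R(t,\zeta_R(t))\Big|+|\zeta_R'(t)|.$$

By (O1), the integral of the right side is bounded independently of $R$. ∎

**Proposition 1:** *Let $\varphi\ge0$ be definable, and suppose that $V(w)=\int_A\varphi(w,x)\rho(x)\,dx$ is finite and differentiable on $\mathbf R^Q$. Then $V$ has no stalling level in some interval $(0,\delta)$.*

**Proof of Proposition 1:** By (1), $V=gU$, where $U=\int_AJ\,\rho(X)\,dz$ lies between two positive constants. Apply Lemma 3 to $Y=(J,X)$. Since $\rho$ is Lipschitz, we may rescale $d$ so that

$$|\log U(w)-\log U(w')|\le d(w,w').$$

We work on the open definable set $\{V>0\}=\{g>0\}$ and put $\ell=-\log g$. Let $\sigma(w)\in[0,\infty]$ be the supremum of those $\lambda\ge0$ for which there are points $w'\ne w$, arbitrarily close to $w$, with

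$$\ell(w')-\ell(w)\ge\max\{\lambda|w'-w|,\ 2d(w,w')\}.\tag{2}$$

Put $\sigma(w)=0$ if there is no such $\lambda$. The function $\sigma$ is definable. Inequality (2) implies $\log V(w)-\log V(w')\ge\lambda|w'-w|/2$, and therefore

$$|\nabla V(w)|\ge\tfrac12V(w)\sigma(w).\tag{3}$$

For $R\ge1$ let

$$I_R=\{\ell(w):\ 1+|w|\le R,\ \sigma(w)<1/R\}.$$

We claim that $I_R$ has measure bounded independently of $R$. Choose definably a witness $w_R(t)$ for each $t\in I_R$. By (O1), applied to $w_R/R$, the set where $|w_R'|\ge R$ has bounded measure. So does the set in Lemma 3(b) with $\epsilon=1/4$.

Suppose that $t$ is an interior point of $I_R$ outside both sets, at which $w_R$ is differentiable. For small $\tau>0$, the points $w=w_R(t)$ and $w'=w_R(t+\tau)$ satisfy

$$\ell(w')-\ell(w)=\tau,\qquad |w'-w|\le R\tau,\qquad d(w,w')\le\tau/2.$$

Then $\sigma(w)\ge1/R$, contrary to the choice of $w$. This proves the claim.

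Now let $\mu(t)=\inf\{(1+|w|)\sigma(w):\ell(w)=t\}$, with $\inf\emptyset=\infty$. Suppose that $\mu(t)=0$. For each $\eta\in(0,1)$ there is a $w$ with $\ell(w)=t$ and $(1+|w|)\sigma(w)<\eta$. It shows that $t\in I_R$ for $R=(1+|w|)/\eta$. Thus $t\in I_R$ for arbitrarily large $R$, and by (O1) for all large $R$.

By Fatou's lemma and the claim, $\{\mu=0\}$ has finite measure. Being definable, it is bounded. Hence $\min(\mu,1)$ is positive and continuous on some half-line $(t_0,\infty)$.

Finally, $\ell=-\log V+\log U$. If $\delta$ is small and $V(w_k)\to E\in(0,\delta)$, then $\ell(w_k)$ eventually stays in a compact part of $(t_0,\infty)$. By (3), $(1+|w_k|)|\nabla V(w_k)|$ stays away from zero. ∎

**Proof of Theorem 1:** Since $F^*=0$, there are $w_k$ with $B(\cdot,w_k)\to f$ almost everywhere. Take a nonprincipal ultrafilter. By (O3), the set of $(x,y)$ with $B_i(x,w_k)>y$ for most $k$ is definable. The supremum of its fiber over $x$ is $f_i(x)$ almost everywhere. So $f$ is definable after a change on a null set, and Proposition 1 applies to $\varphi=|f-B|^2$. ∎

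## IV Error Surfaces of Three-Layer Networks

A three-layer network with $M$ hidden units computes

$$B(x,w)=c+\sum_{i=1}^Mv_i\,s(a_i\cdot x+b_i),\qquad c,v_i\in\mathbf R^m.$$

We call $|a_i|$ the *gain* of unit $i$ and write $F^*_M$ for the floor. Thus $F_0^*$ is the error of the best constant.

**Theorem 2:** *Let $f$ be continuous, and consider the three-layer network with $M\ge1$ hidden units.*

*(a) For every $E<F^*_{M-1}$, the critical points with $F\le E$ have bounded gains, form finitely many connected components, and have finitely many error levels.*

*(b) If $F^*_{M-1}>0$, the gains are bounded on $\{F<F_M^*+\delta\}$ for some $\delta>0$.*

*(c) The error surface has a gap.*

The output weights and biases may diverge in (b). The main difficulty is that large output weights can cancel, so we first determine the possible limits of networks.

**Lemma 4:** *Fix $M$, $R$ and a ball $U\subset A$. Every three-layer network function $h$ with at most $M$ hidden units and gains at most $R$ satisfies $\|h\|_{C^1(A)}\le C\|h\|_{L_2(U)}$. Moreover, the restriction of $F$ to gains at most $R$ is definable in $\mathbf R_{\rm an,exp}$.*

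**Proof of Lemma 4:** With $y=s(b)$ we have

$$s(a\cdot x+b)=\frac{ye^{a\cdot x}}{1-y+ye^{a\cdot x}}.$$

This is analytic near the compact set given by $x\in A$, $|a|\le R$ and $0\le y\le1$. So $F$ is a polynomial in $(c,v)$ whose coefficients are restricted analytic functions of $(a,y)$. This proves the second assertion.

For the first, take $(c,v)$ on the unit sphere, so that the parameters $(c,v,a,y)$ range over a compact set. Let $N_1$ be the squared Sobolev norm of $h$ of an integer order greater than $n/2+1$, and let $N_2=\|h\|^2_{L_2(U)}$. Both are analytic in the parameters. If no inequality $N_1\le CN_2$ held, the semianalytic curve selection lemma would give an analytic arc of parameters, for $t\ge0$, with $N_2/N_1\to0$ as $t\downarrow0$.

Along this arc $h=t^jh_j+O(t^{j+1})$, together with its derivatives, for some nonzero analytic function $h_j$. This function cannot vanish throughout $U$. So $N_1$ and $N_2$ both have exact order $t^{2j}$, a contradiction. ∎

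A sequence of functions is *bounded in measure* if the measure of the set where they exceed $R$ in size tends to zero uniformly as $R\to\infty$. This holds if the sequence is bounded in $L_2$, or converges almost everywhere to a finite limit.

**Lemma 5:** *Let $B_k$ be three-layer network functions with $M$ hidden units, bounded in measure. Along a subsequence, the units in some set $I$ have gains tending to infinity, the others have bounded gains, and almost everywhere*

$$B_k\to B_\infty=h+\sum_HJ_H\mathbf 1_{H^+}.\tag{4}$$

*Here $h$ is a uniform limit of networks with $M-|I|$ hidden units. The sum runs over the distinct limits $H$ of the hyperplanes $\{a_i\cdot x+b_i=0\}$, $i\in I$, that meet the interior of $A$. Each $H^+$ is one side of $H$, and each $J_H$ is a constant. If there are $|I|$ such hyperplanes, then for $i\in I$ the weight $v_i$ tends to the corresponding $\pm J_H$, and the rest of the network converges uniformly.*

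**Proof of Lemma 5:** Pass to a subsequence on which $I$ exists and, for $i\in I$, both $a_i/|a_i|$ and $(a_i,b_i)/|(a_i,b_i)|$ converge. The latter limits are nonzero affine functions. Their zero sets cut the interior of $A$ into open chambers.

Fix a chamber $\Omega$. Let $h_{k,\Omega}$ be $B_k$ with each unit of $I$ replaced by its limiting value, 0 or 1, on $\Omega$. We show that $h_{k,\Omega}$ is bounded in $C^1(A)$ and that $T=B_k-h_{k,\Omega}$ tends to zero in measure on $\Omega$.

Using $s(u)=1-s(-u)$ and changing signs, we can write $T=\sum_{i\in I}v_is(a_i\cdot x+b_i)$, where every argument tends to $-\infty$ locally uniformly on $\Omega$. Choose a unit vector $e$ orthogonal to none of the limits of $a_i/|a_i|$. Split $T=T^++T^-$ according as $a_i\cdot e$ tends to $+\infty$ or $-\infty$.

Put $L=2^M$. Around any point of $\Omega$, choose a closed ball $U$ and a step $\tau>0$ such that $x_j=x+j\tau e\in\Omega$ for all $x\in U$ and $|j|\le L$.

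Write $T^-=N/D$, where $D$ is the product of the factors $1+e^{a_i\cdot x+b_i}$ over the units of $T^-$. Then $D\to1$ locally uniformly on $\Omega$. The numerator $N$ is a combination of at most $L$ exponentials $e^{\lambda\cdot x}$, each with $\lambda\cdot e\to-\infty$. So $j\mapsto N(x_j)$ satisfies a linear recurrence of order $L$ whose characteristic roots tend to zero.

Let $P(x)$ be the largest of the numbers $|T^\pm(x_j)|$, $|j|\le L$. The recurrence gives $|T^-(x_j)|\le o(1)P(x)$ for $0\le j\le L$. Symmetrically, $|T^+(x_j)|\le o(1)P(x)$ for $-L\le j\le0$. At every $j$ one of the two parts is thus small, so $P(x)\le\max_j|T(x_j)|+o(1)P(x)$. At $j=0$ both are small. Therefore, uniformly on $U$,

$$|T(x)|\le o(1)\max_j|T(x_j)|\le o(1)\big(\max_j|B_k(x_j)|+N_k\big),\tag{5}$$

where $N_k=\|h_{k,\Omega}\|_{C^1(A)}$.

If $N_k\to\infty$ along a subsequence, (5) shows that $h_{k,\Omega}/N_k=(B_k-T)/N_k$ tends to zero in measure on $U$. Being bounded, it tends to zero in $L_2(U)$, contrary to Lemma 4. Hence $N_k$ is bounded, and (5) gives $T\to0$ in measure.

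Pass to a subsequence on which every $h_{k,\Omega}$ converges uniformly and $B_k$ converges almost everywhere. For two chambers adjacent across $H$, the functions $h_{k,\Omega}$ differ by a signed sum of the weights $v_i$ belonging to $H$. These sums therefore converge, and all the assertions follow. ∎

**Proof of Theorem 2:** Let $\|\cdot\|$ be the norm of $L_2(\rho)$. Consider a sequence $w_k$ with $\lim F(w_k)<F^*_{M-1}$ in which some gain tends to infinity, and apply Lemma 5. Fatou's lemma gives $\|f-B_\infty\|^2\le\lim F(w_k)$. Each step in (4) is an $L_2$ limit of single units, and $B_\infty$ is not a limit of networks with $M-1$ units. So every unit of $I$ has its own limiting hyperplane and a nonzero limiting output weight. In particular, the $B_k$ are uniformly bounded.

Suppose that $1\in I$, with limiting hyperplane $H$ and limiting weight $v$. Put

$$S=|v|^2\int_{H\cap A}\rho>0.$$

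Let $r$ be $B_\infty-f$ with the step of unit 1 removed. Since $f$ is continuous, $r$ is continuous at almost every point of $H\cap A$. We make two computations.

First, let $D_k$ be the derivative of $F$ at $w_k$ under scaling of $(a_1,b_1)$. With $u=a_1\cdot x+b_1$,

$$D_k=2\int_A(B_k-f)\cdot v_1\,u\,s'(u)\,\rho\,dx.$$

Use $u$ and the position along $\{u=0\}$ as coordinates. Since $\int us'\,du=0$ and $\int uss'\,du=\frac12$, dominated convergence gives

$$|a_1|D_k\to2\int_{H\cap A}\int_{\mathbf R}(r+vs(u))\cdot v\,us'(u)\,du\;\rho=S.\tag{6}$$

Second, replace the step of unit 1 in $B_\infty$ by a sigmoid of gain $1/\epsilon$ centered on $H$. The resulting function $B^\epsilon$ is an $L_2$ limit of networks with $M$ units. Since $\int(s-\mathbf 1_{u>0})\,du=0$ and $\int(s^2-\mathbf 1_{u>0})\,du=-1$, the same change of variables gives

$$F_M^*\le\|f-B^\epsilon\|^2=\|f-B_\infty\|^2-\epsilon S+o(\epsilon).\tag{7}$$

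By (6), the $w_k$ are eventually not critical. So the critical points in (a) have bounded gains. By Lemma 4 they form a set definable in $\mathbf R_{\rm an,exp}$. This set is a finite union of connected $C^1$ cells, on each of which $F$ is constant. This proves (a).

For (b), we first check that $F^*_M<F^*_{M-1}$. Lemma 5 and Fatou's lemma provide a limit of networks with $M-1$ units whose error is $F^*_{M-1}>0$. By the approximation theorem of [10], its residual is not orthogonal to every unit. Adding a small multiple of a suitable unit lowers the error.

If (b) failed, there would now be a sequence as above with $F(w_k)\to F^*_M$. But (7) gives $F^*_M<\|f-B_\infty\|^2\le F_M^*$, a contradiction.

If $F_M^*=0$, part (c) is Theorem 1. Otherwise (b) bounds the gains on a sublevel set by some $R$. In $F$, replace each $a_i$ by $\chi(a_i)$, where $\chi$ is a bounded semialgebraic $C^1$ map equal to the identity on $\{|a|\le R+1\}$. The new function is $C^1$ and definable in $\mathbf R_{\rm an,exp}$, and it agrees with $F$ near every point of the sublevel set. By (O5) it has finitely many stalling levels, which proves (c). ∎

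## V Local Minima Arbitrarily Near the Floor

**Theorem 3:** *Let $\rho$ be uniform. In each of the following cases there is a target for which $F^*>0$ and $F$ has a sequence of non-global local minima whose errors tend to $F^*$.*

*(a) The layer sizes are $1,1,1$, and the target is bounded and continuous except at one point.*

*(b) The layer sizes are $2,2,1,1$, and the target is continuous.*

After affine changes of variables we may work on $[-1,1]^n$ with Lebesgue measure. Norms and inner products in this section are those of $L_2$.

**Proof of Theorem 3(a):** Write the network as $B=c+v\tanh(ax+b)$ with $a\ge0$. Put

$$\kappa_b(u)=2-\tanh(u+b)-\tanh(u-b),\qquad\Lambda(b)=\int_0^\infty\kappa_b=2\log(2\cosh b).$$

Let $\hat\kappa(b)=\int_0^\infty u^{i\xi}\kappa_b(u)\,du$, with $\xi>0$ so small that $\hat\kappa(0)\ne0$. Then

$$|\hat\kappa(b)-\hat\kappa(0)|\le C(\Lambda(b)-\Lambda(0)).$$

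Indeed, the left side is $O(b^2)$ near zero by evenness, and is always at most $\Lambda(b)+\Lambda(0)$.

Fix $\lambda$ with $1<\lambda<\sqrt{1+\xi^2}$. For small $\mu>0$ define

$$f_0(x)=\beta+\mu\cos(\xi\log x),\qquad\beta\Lambda(0)=1+\lambda\mu|\hat\kappa(0)|.$$

As $\mu\to0$, $\beta$ tends to $1/(2\log2)\in(\frac12,1)$. Fix $\mu$ so small that $0<f_0<1$ and $2(\beta-C\mu)\ge1$. The function

$$\Phi_0(a,b)=-2+2\int_0^\infty f_0(u/a)\kappa_b(u)\,du$$

then satisfies, for some phase $\vartheta$,

$$\begin{aligned}\Phi_0(a,0)&=2\mu|\hat\kappa(0)|\big(\lambda+\cos(\xi\log a-\vartheta)\big),\\ \Phi_0(a,b)&\ge\Phi_0(a,0)+\Lambda(b)-\Lambda(0).\end{aligned}\tag{8}$$

Since $\lambda>1$, we have $\Phi_0\ge\gamma\Lambda(b)$ for some $\gamma>0$. Since $\lambda<\sqrt{1+\xi^2}$, the function $\Phi_0(a,0)/a$ has strict local minima at a sequence $a^{(k)}=a^{(0)}e^{2\pi k/\xi}$.

For small $\eta>0$, let $f$ be an odd function, continuous on $(0,\infty)$, with

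$$f=f_0\text{ on }(0,\eta],\qquad f_0\le f\le3\text{ on }(0,\infty),\qquad f=1\text{ on }[2\eta,\infty),\qquad\int_0^1f=1.$$

Define $\Phi$ like $\Phi_0$, with $f$ in place of $f_0$. Then $\Phi\ge\Phi_0$, and $\Phi-\Phi_0\to0$ as $a\to\infty$, uniformly for bounded $b$.

Put $g=f-\operatorname{sgn}$ and $h=B-\operatorname{sgn}$, so that

$$F-\|g\|^2=\|h\|^2-2\langle g,h\rangle.\tag{9}$$

By Lemma 5, $\|h\|\to0$ forces $c\to0$, $v\to1$ and $\Lambda(b)/a\to0$. The function $\tanh(u+b)-\operatorname{sgn}u$ has $L_1(\mathbf R)$ norm $\Lambda(b)$ and squared $L_2(\mathbf R)$ norm $2\Lambda(b)-2$. Hence

$$\|h\|^2=2c^2+2(v-1)^2+\big(2\Lambda(b)-2+o(1)\Lambda(b)\big)/a.$$

Since $g$ is orthogonal to $1$ and to $\operatorname{sgn}$, we also have $\langle g,h\rangle=-v\int_0^\infty g(x)\kappa_b(ax)\,dx$. So as $\|h\|\to0$, uniformly in $\eta$,

$$F-\|g\|^2=2c^2+2(v-1)^2+(1+o(1))\,\Phi(a,b)/a.\tag{10}$$

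Thus $F>\|g\|^2$ whenever $\|h\|\le r$, for some $r>0$ independent of $\eta$. Fix $\eta$ so small that $2\|g\|<r$. Then (9) gives $F>\|g\|^2$ for all other weights too. Since networks approach $\operatorname{sgn}$, the floor is $\|g\|^2>0$, and it is not attained.

Consider the box on which $|c|,|v-1|\le(a^{(k)})^{-1/4}$, $|b|\le1$, and $a/a^{(k)}$ lies in a small fixed closed interval around 1. For large $k$, (8) and (10) show that $F$ is larger on its boundary than at $(c,v,a,b)=(0,1,a^{(k)},0)$. So the box contains a local minimum of $F$, with error $F^*+O(1/a^{(k)})$. ∎

For (b), we place this example along a line in the plane. A second hidden layer makes the profile of a steep transition vary along the line. That freedom lets a continuous target cancel the benefit of widening found in (7).

**Proof of Theorem 3(b):** Call the inputs $x$ and $t$, and write the network as

$$B=c+v\,s(Z),\qquad Z=q+p_1s\big(2(ax+b(t))\big)+p_2s(a'x+a''t+b'),$$

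where $b(t)=b_0+b_1t$. For a small $p>0$ let

$$Z^*=p\mathbf 1_{x>0}+s(t),\qquad B^*=s(Z^*)=\bar B(t)+\Delta(t)\operatorname{sgn}x.$$

Let $\theta\in\mathbf R^8$ be the deviation of $(c,v,q,p_1,p_2,a',a'',b')$ from $(0,1,0,p,1,0,1,0)$. Put $z=1+|b_0|+|b_1|$.

*Step 1: If $B\to B^*$ in $L_2$, then $\theta\to0$ and $z/a\to0^+$, up to sign changes of units and exchange of the first two units.*

It suffices to prove this along a subsequence of any given sequence. So assume that $v>0$, that $B\to B^*$ almost everywhere, and that $c$ and $c+v$ converge in $[-\infty,\infty]$. Their limits enclose the range of $B^*$. Fix $y_0$ strictly between the extreme values of $B^*$ and put

$$\psi_k(y)=\int_{y_0}^y\frac{(y_0-c)(c+v-y_0)}{(y'-c)(c+v-y')}\,dy'.$$

Then $\psi_k(B)$ is an affine function of $Z$, and so is a three-layer network with two hidden units. It converges almost everywhere to $\psi(B^*)$, where $1/\psi'$ is a polynomial whose roots are the finite limits of $c$ and $c+v$.

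By Lemma 5, the jump of $\psi(B^*)$ across $x=0$ is constant. So $(\psi\circ s)'(u)$, which is a rational function of $e^u$, has period $p$. It must therefore be constant. This means that $1/\psi'$ is a multiple of $y(1-y)$. Hence $c\to0$, $v\to1$, and $Z\to Z^*$ almost everywhere.

Apply Lemma 5 to $Z$. Its limit is neither continuous nor piecewise constant, so exactly one gain diverges. After relabeling and a sign change, $z/a\to0^+$, $p_1\to p$, and $q+p_2s(a'x+a''t+b')\to s(t)$. Repeat the construction of $\psi$ for this last unit, taking $p_2>0$. Now $\psi(s(t))$ is a limit of affine functions, so $(\psi\circ s)'$ is again constant. Thus $q\to0$, $p_2\to1$, and $a'x+a''t+b'\to t$.

*Step 2: Let $B_\theta$ be the network with its first unit replaced by $\mathbf 1_{x>0}$. The eight partial derivatives of $B_\theta$ at $\theta=0$ are linearly independent.*

A relation among them reads

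$$-\dot Z=\frac{\dot c+\dot v\,s(Z^*)}{s'(Z^*)}=\dot c\,(2+e^{Z^*}+e^{-Z^*})+\dot v\,(1+e^{Z^*}).$$

The jump of the left side across $x=0$ is constant. Since $1$, $e^{s(t)}$ and $e^{-s(t)}$ are independent, $\dot c=\dot v=0$. The remaining coefficients vanish because $1$, $\mathbf 1_{x>0}$, $s(t)$, $s'(t)$, $ts'(t)$ and $xs'(t)$ are independent.

*Step 3: The target.* At $\theta=0$ we have $B=\bar B(t)+\Delta(t)\,\tau(t,ax+b(t))$, where Taylor's formula gives

$$\tau(t,u)=\tanh u+\tfrac p4\big(2s(s(t))-1+O(p)\big)\operatorname{sech}^2u.\tag{11}$$

For small $p$, the function $\Sigma(t)=\int_{\mathbf R}(\tau(t,u)-\operatorname{sgn}u)\,du$ is therefore not affine. Also $\max\Delta/\min\Delta$ is bounded independently of $p$, and

$$|\tau(t,u+b(t))-\operatorname{sgn}u|\le Ce^{-|u|/z}.\tag{12}$$

For a bounded function $\phi(x,t)$, and with $\tau=\tau(t,u+b(t))$, define

$$\Psi[\phi]=\int_{-1}^1\Delta^2\int_{\mathbf R}\big[\tau^2-1-2\phi(u/a,t)(\tau-\operatorname{sgn}u)\big]\,du\,dt.$$

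If $\phi=e(t)$, the inner integral equals $\int(\tau^2-1)\,du-2e(t)(\Sigma(t)+2b(t))$, whose first term does not depend on $b$. Since $1$, $t$ and $\Sigma$ are independent, we can choose a continuous $e$ with $\Psi[e]=0$ for all $b_0,b_1$.

Let $f_1(x)$ be the target from part (a), with $\eta$ still to be chosen. By (11), $\Psi[f_1]=\int\Delta^2\,[\Phi(a,b(t))+O(p)]\,dt$. For a small $\nu\in(0,\frac12)$ put

$$\omega(r)=\min\{1,(r/\eta)^\nu\},\qquad\phi(x,t)=(1-\omega(|x|))\,e(t)+\omega(|x|)f_1(x).$$

This function is continuous, and it equals $\operatorname{sgn}x$ for $|x|\ge2\eta$.

Write $\bar\omega=\omega(z/a)$. Then

$$|\omega(|u|/a)-\bar\omega|\le\bar\omega\big(e^{\nu|\log(|u|/z)|}-1\big).$$

Since $\Psi$ is affine in $\phi$, this bound and (12) give $\Psi[\phi]=\bar\omega\,\Psi[f_1]+O_p(\nu)\,\bar\omega z$. Moreover $\Phi\ge\gamma\Lambda$, so $\int\Delta^2\Phi\,dt$ is at least a fixed multiple of $z\int\Delta^2dt$. Given $\epsilon>0$, we can thus choose first $p$ and then $\nu$, independently of $\eta$, so that

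$$\Psi[\phi]=(1+O(\epsilon))\,\bar\omega\int_{-1}^1\Delta^2\,\Phi(a,b(t))\,dt.\tag{13}$$

Here and below the constant in $O(\epsilon)$ is absolute.

The target is $f=\bar B+\Delta\phi+g_1$. The correction $g_1$ is continuous, supported in $|x|\ge\frac12$, and of size $O(\eta)$. It is chosen so that $g=f-B^*$ is orthogonal to the eight derivatives of Step 2. This is possible because they are analytic on each half of the square, and so remain independent on $|x|>\frac12$. As $\eta\to0$, the function $g$ stays bounded and $\|g\|\to0$.

*Step 4: The error surface.* Let $\Gamma(\theta)=\|f-B_\theta\|^2-\|g\|^2$. By Step 2 and the orthogonality of $g$, this lies between two positive multiples of $|\theta|^2$ for small $\theta$ and $\eta$. The derivative of $B$ with respect to the output of the first unit is smooth in $\theta$, so

$$B-B_\theta=\Delta(t)\big(\tau(t,ax+b(t))-\operatorname{sgn}x\big)+O\big(|\theta|e^{-a|x|/z}\big).$$

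Expanding the square and using (12), we obtain

$$F-\|g\|^2=\Gamma(\theta)+\Psi[\phi]/a+O\big(|\theta|z/a+z^2/a^2\big).$$

The remainder is at most $\epsilon\Gamma+C_\epsilon z^2/a^2$, while $\bar\omega\ge(z/a)^\nu$ when $z\le a$. So there is an $r_0>0$, independent of small $\eta$, such that for $|\theta|\le r_0$ and $0<z/a\le r_0$,

$$F-\|g\|^2=(1+O(\epsilon))\Big(\Gamma(\theta)+\frac{\bar\omega}a\int_{-1}^1\Delta^2\,\Phi(a,b(t))\,dt\Big).\tag{14}$$

By Step 1, these weights account for all networks within some fixed distance $r$ of $B^*$. Choose $\eta$ with $2\|g\|<r$. As in part (a), the floor is $\|g\|^2>0$ and is not attained.

Consider the compact region on which $|\theta|\le r_0$, $|b_0|+|b_1|\le1$, and $a/a^{(k)}$ lies in the interval used in part (a). On it, $\bar\omega=(1+O(\nu))\,\omega(1/a^{(k)})$. Its center is $\theta=0$, $b=0$, $a=a^{(k)}$.

By (8), for large $k$ the quantity $a^{-1}\int\Delta^2\Phi\,dt$ is larger on the boundary in $(a,b_0,b_1)$ than at the center. The ratio exceeds a constant greater than 1 that does not depend on $p$, $\nu$ or $\eta$. On the boundary $|\theta|=r_0$, the term $\Gamma$ is bounded away from zero. If $\epsilon$ and $\nu$ were chosen small enough, (14) therefore gives a local minimum inside the region for every large $k$. Its error tends to $F^*$. ∎

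## VI Conclusions

For logistic networks and positive Lipschitz input densities on the cube, non-global local minima stay a definite height above the floor in two situations: when the floor is zero, and when the network has three layers and the target is continuous. In both, gradient flow reaches the floor in the limit from an entire sublevel set, whether or not a finite global minimum exists. Theorem 3 shows that a discontinuity, or one more hidden layer, can destroy this property.

The gap depends on the target, the density and the architecture, and the proofs give no numerical value for it. They also do not show that random initial weights are likely to descend into it. The case of smooth targets, deep networks and a positive floor remains open.

Several ideas used here have earlier sources. Bounding a slope through the variation of definable curves goes back to Kurdyka [14] and D'Acunto [5]; see also Ioffe [11]. Dereich, Jentzen and Kassing [6] proved the existence of minimizers for shallow residual ReLU networks by classifying discontinuous limits and showing that they are suboptimal. Theorem 2(b) adapts that strategy. Lemma 4 is a standard kind of estimate for analytic families. The Appendix uses a uniform version of asymptotic integration in Hardy fields [17], followed by the Knothe–Rosenblatt rearrangement.

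## Appendix

This Appendix proves Lemma 2. The main step is the following statement for $n=1$.

> There are a constant $C$ and a definable function $P(w,x)$ such that, for each $w$, we have $\varphi/C\le\partial_xP\le C\varphi$ at all but finitely many $x\in[0,1]$.

We cut $[0,1]$ into *pieces*. These are open intervals with endpoints definable in $w$, whose number is bounded independently of $w$. It suffices to define $P$ on each piece by one of finitely many definable formulas. Primes denote derivatives in $x$.

Where $\varphi\equiv0$, take $P=0$. By (O1), (O2) and (O4), we may assume that on every other piece $\varphi$ is positive and is a coordinate of a continuous nonsingular solution $y(x)\in\mathbf R^r$ of a fixed system. Then $y$ is analytic. Its derivative is a rational function of the $q=2r+2$ quantities $x,e^x,y_i,e^{y_i}$, with degree bounded independently of $w$ and with nonvanishing denominator.

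Starting from $u_0=x$ and $\varphi_0=\varphi$, define for $0\le k\le q$

$$\epsilon_k=\varphi_k'/\varphi,\qquad u_{k+1}=\log|\varphi_k|,\qquad\varphi_{k+1}=\varphi_k/\epsilon_k.$$

By induction,

$$\varphi_ku_k'=\varphi,\qquad u_{k+1}'=\epsilon_ku_k'.\tag{15}$$

At each stage, cut the pieces so that $\epsilon_k$ vanishes everywhere or nowhere. If it vanishes, $\varphi_k$ is constant and $P=\varphi_ku_k$ works. We may thus assume that all these functions are defined and that every $u_k$ is strictly monotone.

The $q+1$ functions $\varphi_0,\dots,\varphi_q$ are rational functions of bounded degree in $q$ quantities. There are $N=(d+1)^{q+1}$ monomials in them with every exponent at most $d$. After clearing denominators, these monomials lie in a space of dimension $O(d^q)$. So for some $d$ independent of $w$, they satisfy a nontrivial linear relation on the piece.

Put $\eta=1/(4d)$. Cut again so that each $|\epsilon_k|$, $1\le k\le q$, stays in one of $(0,\eta)$, $[\eta,3]$ and $(3,\infty)$. There are three cases.

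*Case 1: $\eta\le|\epsilon_k|\le3$ for some $k\ge1$.* Take $P=\pm\varphi_k$, so that $P'=|\epsilon_k|\varphi$.

*Case 2: $|\epsilon_k|>3$ for some $k\ge1$.* Regard $h=1/\epsilon_{k-1}$ as a function of $u=u_{k-1}$. Differentiating $\varphi_k=h\varphi_{k-1}$ gives $\epsilon_k=1+dh/du$, so $|dh/du|>2$. Since $h$ has constant sign, $u$ has a finite limit $c$ at the end of the piece where $|h|$ is smaller, and $|h|\ge2|u-c|$. Take $P=(u-c)\varphi_{k-1}$. Then $P'=(1+(u-c)/h)\varphi$, which lies between $\varphi/2$ and $3\varphi/2$.

*Case 3: $|\epsilon_k|<\eta$ for all $1\le k\le q$.* At each point, the two largest terms of the linear relation agree in size within a factor $N$. For a given pair of terms, this confines a function

$$L=\sum_{k=0}^qn_ku_{k+1}$$

to an interval of length $2\log N$. Here the $n_k$ are integers, not all zero, with $|n_k|\le d$. Let $j$ be the first index with $n_j\ne0$. By (15),

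$$\Big|\frac{dL}{du_{q+1}}\Big|\ge\Big|\frac{dL}{du_{j+1}}\Big|\ge1-\frac{d\eta}{1-\eta}\ge\frac12.$$

Each pair thus accounts for a set of values of $u_{q+1}$ of length at most $4\log N$. It follows that $u_{q+1}=\log|\varphi_q|$ varies by at most $4N^2\log N$ over the piece. Take $P=\gamma u_q$, where $\gamma$ is the value of $\varphi_q$ at the midpoint. Then $P'=(\gamma/\varphi_q)\varphi$ is comparable to $\varphi$. This proves the statement.

We now prove (1) for $n=1$. The function

$$G(w,x)=\int_0^x\partial_xP\in[0,\infty]$$

is definable, because it is a sum of boundedly many differences of one-sided limits of $P$. Put $g(w)=G(w,1)$, which is comparable to $\int_0^1\varphi\,dx$. When $0<g<\infty$, let

$$X(w,z)=\min\{x:G(w,x)\ge zg(w)\}.$$

This map carries Lebesgue measure on $[0,1]$ to the measure $\partial_xP\,dx/g$. Hence (1) holds with $J=(\varphi/\partial_xP)(w,X)$, which lies in $[1/C,C]$ for almost every $z$. Set $J=1$ at the exceptional points. When $g$ is zero or infinite, take $g=0$, $X=0$ and $J=1$.

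For $n>1$, write $x=(x',x_n)$ and apply the one-variable result to $x_n$, with $(w,x')$ as parameter. If $\varphi(w,\cdot)$ is integrable, then for almost every $x'$,

$$\int_0^1\varphi\chi\,dx_n=g_1(w,x')\int_0^1J_1(w,x',z_n)\,\chi\big(x',X_1(w,x',z_n)\big)\,dz_n.$$

The function $g_1$ is definable and integrable in $x'$. Apply the induction hypothesis to it, taking the integral on the right as the Borel weight. Composing the maps $X$ and multiplying the factors $J$ gives (1). ∎
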